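\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[a4paper,top=3cm,bottom=3cm,left=2cm,right=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\bigO}{\mathcal{O}}
\newcommand{\sC}{\mathcal{C}}
\newcommand{\sS}{\mathcal{S}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prc}[1]{\mathbf{Pr}\left(#1\right)}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\raes}{\textsc{raes}}
\newcommand{\saer}{\textsc{saer}}
\newcommand{\lore}{\textsc{lore}}

\title{\textbf{Spectral Load Balancing and Expander Extraction\\ on Constrained Topologies}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
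\maketitle

\begin{abstract}
Consider $n$ clients and $n$ servers joined by a fixed bipartite graph, where each client must place a constant number $d$ of requests on neighboring servers. On dense expanders, a threshold protocol of Becchetti et al.\ keeps the load bounded, and its accepted requests form an expander. Clementi, Natale and Ziccardi extended the load guarantee to almost-regular graphs of degree $\Omega(\log^2 n)$. The expansion guarantee does not extend: we show that both protocols can disconnect a sparse expander.

We give a protocol that has both guarantees on every regular graph of degree at least $\eta\log^2 n$, where $\eta$ is a large constant depending on $d$. With high probability it ends in $\log^* n+\bigO(1)$ rounds with maximum load $d+1$, and the normalized assignment matrix is within $\bigO(1/\sqrt d)$ of that of the whole graph in operator norm. This order of error is optimal. The nodes are anonymous, know $n$, and exchange $\bigO(n\log n)$ messages of $\bigO(\log\log n)$ bits. The result extends to almost-regular graphs, with load $\bigO(d)$.

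At the same cost, any regular graph in this degree range can select a spanning subgraph with all degrees $2d$ or $2d+1$ and the same spectral error. On an expander, this is an unweighted spectral sparsifier of bounded degree. Finally, we prove that on regular graphs of large girth and degree, constant load alone requires $\log^* n-\bigO(1)$ rounds, even with unlimited messages. So the worst-case completion time is optimal up to an additive constant.
\end{abstract}

\section{Introduction}

\subsection{The Framework and the Algorithmic Goal}

In the client-server version of parallel \emph{Load Balancing}, a bipartite graph $G((\sC,\sS),E)$ specifies which servers each client may use. Every client holds $d$ requests, or \emph{balls}, where $d$ is a constant. The nodes communicate in synchronous rounds over the edges of $G$, and must assign all balls while keeping the \emph{load} of each server small.

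An assignment is also a sparse subgraph of $G$, and this is how the problem arose. Becchetti et al.\ \cite{BCNPT} introduced the threshold protocol \raes\ as a model of the way peers build an overlay network. On a regular graph of degree $\Omega(n)$, it reaches load $\bigO(d)$ in $\bigO(\log n)$ rounds with $\bigO(n)$ messages, w.h.p.\footnote{\emph{With high probability} (w.h.p.) means with probability $1-n^{-\Omega(1)}$.} Their main theorem is that, if the graph is also a sufficiently good expander, then the accepted requests form a bounded-degree expander. They view this as a weak distributed form of a consequence of the Kadison--Singer theorem \cite{MSS}: every regular expander has an unweighted spectral sparsifier of bounded degree.

A peer seldom knows a constant fraction of the network, so sparse graphs are the natural setting for both statements. Clementi, Natale and Ziccardi \cite{CNZ} proved that \raes\ and its variant \saer\ keep their load, time and work bounds on almost-regular graphs of degree $\Omega(\log^2 n)$. Their analysis does not concern the shape of the selected subgraph. To our knowledge, the known lightweight protocols that extract bounded-degree expanders all need dense graphs (see Subsection~\ref{ssec:previous}).

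Our goal is to recover expansion on the sparse topologies of \cite{CNZ}, in its full spectral form. Let $A$ be the matrix of the assignment, and let $P$ be the matrix in which each client spreads one unit evenly over its neighbors. We want bounded load together with
\[
\|A-dP\|=\bigO(\sqrt d)\,.
\]
Then every set $U$ of clients sends to every set $W$ of servers its fair share of balls, up to $\bigO(\sqrt{d|U||W|})$. The requirement makes sense for any graph. On an expander, for large $d$, it forces the assignment to be an expander.

\subsection{Our Contribution}

The existing protocols do not meet this goal. For any fixed parameters, \saer\ and \raes\ disconnect suitable expanders of any degree up to a small power of $n$, w.h.p.\ (Proposition~\ref{prop:saer}).

We introduce a protocol called \lore\ (\emph{Label, Offer, REpair}) and prove the following results. In the first two, $\eta$ is a large constant that depends only on $d$.
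\begin{itemize}
\item On every regular bipartite graph of degree at least $\eta\ln^2 n$, \lore\ ends in $\log^* n+\bigO(1)$ rounds with load $d+1$ and $\|A-dP\|=\bigO(\sqrt d)$, w.h.p. On almost-regular graphs, the load and the error grow by constant factors (Theorem~\ref{thm:main}).
\item On every regular graph of degree at least $\eta\ln^2 n$, bipartite or not, a variant selects in the same time a spanning subgraph with degrees in $\{2d,2d+1\}$ and normalized spectral error $\bigO(1/\sqrt d)$, w.h.p.\ (Theorem~\ref{thm:expander}). On expanders, this matches the quality of a Kadison--Singer sparsifier up to a constant factor (Corollary~\ref{cor:sparsifier}).
\item On regular graphs of large girth and degree above the allowed load, no protocol reaches constant load w.h.p.\ in fewer than $\log^* n-\bigO(1)$ rounds (Theorem~\ref{thm:lower}). In the worst case, therefore, the spectral guarantee costs only $\bigO(1)$ rounds more than bounded load alone.
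\end{itemize}

\medskip
\noindent\textbf{Algorithm Analysis: An Overview.}
In a sparse graph, a small set of nodes may well direct all its requests to itself, and among $n$ nodes this happens somewhere. Standard matrix concentration pays for such accidents by requiring $d=\Omega(\log n)$. We rule them out in advance. All nodes know one $d$-regular expander $X$ on $M=\Theta(\log n)$ vertices, the \emph{template}. Each node picks a random vertex of $X$ as its label. For each pair of adjacent labels, we match clients with the first label to servers with the second. Each such \emph{block} is a load-balancing instance on an almost-regular graph of degree $\Omega(\log n)$.

Given the labels, the blocks are independent. So the $2k$-th moment of the fluctuation of the assignment is controlled by the closed walks in $X$ that use every edge an even number of times. A template on $\Theta(\log n)$ vertices has only $\bigO(d)^k$ such walks for $k=\Theta(\log n)$, and this moment is high enough to absorb the dimension $n$.

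It remains to get the mean right and to place every ball. A first stage of constantly many rounds places most balls, and uses no edge with more than its fair probability. A second stage of at most $\log^* n$ rounds places the others, ignoring the labels. It gives each server at most one more ball, so it changes the matrix by at most $\sqrt d$ in norm wherever these balls land.

\medskip
\noindent\textbf{Remark.}
\lore\ does not improve on \saer\ in every respect. Its work is $\bigO(n\log n)$ rather than $\Theta(n)$, its nodes must know $n$, and $\eta$ must be large, whereas \cite{CNZ} allows any $\eta>0$. Our constants are very large, and we have not tried to reduce them.

\subsection{Previous Work}\label{ssec:previous}

\noindent\textbf{Parallel Load Balancing.}
Adler et al.\ \cite{ACMR} introduced the parallel model on the complete bipartite graph. There, Lenzen and Wattenhofer \cite{LW} obtain constant load in $\log^* n+\bigO(1)$ rounds. They prove a lower bound of $(1-o(1))\log^* n$ for a class of protocols that send $\bigO(n)$ messages. Our lower bound is for constrained topologies and does not restrict the messages. Our second stage uses their idea of increasing the number of requests per ball at a tower rate (see also \cite{SW}). On constrained topologies the closest work is \cite{CNZ}, whose method of tracking the demand in every neighborhood by negative association we follow.

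\smallskip
\noindent\textbf{Distributed Expander Extraction.}
Cruciani \cite{Cru} extended the expansion theorem of \cite{BCNPT} to irregular graphs of linear minimum degree and constant conductance. He also reports \cite[Section 2]{Cru} an $\bigO(\log^* n)$-round \textsc{congest} construction by Ghaffari and Wang for dense regular graphs of constant conductance. Distributed spectral sparsifiers of general graphs \cite{Kou} use weights, polylogarithmic average degree and polylogarithmically many rounds.

\smallskip
\noindent\textbf{Sequential Sparsification.}
Weighted spectral sparsifiers of linear size are due to Batson, Spielman and Srivastava \cite{BSS}. Unweighted ones with additive error were constructed by Bansal, Svensson and Trevisan \cite{BST} and by Lau and Zhou \cite{LZ}. Kadison--Singer partitions \cite{MSS} can now be found in polynomial time \cite{JSS}. These algorithms are centralized. The point of Theorem~\ref{thm:expander} is that error $\bigO(1/\sqrt d)$ can be reached by decisions made within distance $\bigO(\log^* n)$.

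\smallskip
\noindent\textbf{Techniques.}
Mapping vertices at random into a template is a known way to find subgraphs without short cycles \cite{FKP}. Our first stage is a nibble in the sense of R\"odl \cite{Rodl}. Bounding the moments of a large random matrix by those of a small one goes back to Bandeira and van Handel \cite{BvH}. Bandeira and Ding \cite{BD} applied it to lifts, with an additive $\bigO(\sqrt{\log n})$ term. We avoid that term through a theorem of Agarwal et al.\ \cite{ACKM}, who used it to build expanders as cyclic lifts of a graph of logarithmic size. The lower bound uses round elimination by self-reduction, due to Khoury and Schild \cite{KS}, in the form given by Balliu et al.\ \cite{BCDO}.

\section{The \lore\ Protocol and the Main Theorems}

\subsection{Preliminaries}

The graph $G((\sC,\sS),E)$ has at most $n$ clients and at most $n$ servers. We write $N(w)$ for the neighborhood of a node $w$, $\Delta_w=|N(w)|$, and $\Delta=\min_{v\in\sC}\Delta_v$. Nodes are anonymous, number their own links, have private random bits, and know $n$ and the constant parameters of the protocol. A round has two communication phases: one for requests and one for answers. The \emph{completion time} is the number of rounds, and the \emph{work} is the number of messages.

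For $v\in\sC$ and $u\in\sS$, let $A_{vu}$ be the number of balls of $v$ assigned to $u$. Let $P_{vu}=1/\Delta_v$ if $u\in N(v)$, and $P_{vu}=0$ otherwise. Put
\[
\rho_u=\sum_{v\in N(u)}\frac1{\Delta_v}\,.
\]
In a regular graph $\rho_u=1$. The almost-regularity hypothesis $\max_{u\in\sS}\Delta_u\le\rho\Delta$ of \cite{CNZ} implies $\rho_u\le\rho$. The norm $\|\cdot\|$ is the Euclidean operator norm. For a non-negative matrix $F$, we will use Schur's bound
\begin{equation}\label{eq:schur}
\|F\|^2\le(\text{largest row sum of }F)\cdot(\text{largest column sum of }F)\,.
\end{equation}
Throughout, $n$ is sufficiently large in terms of the constant parameters. The constants in the time, work, message-size and probability bounds may depend on these parameters. The constants $C,C_0,C_1$ in the spectral bounds are absolute.

\subsection{A Label-Based Protocol for Load Balancing}

We describe the protocol for graphs with $\rho_u\le1$ for all $u$. Appendix~\ref{app:irregular} reduces the general case to this one.

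Let $k=\lceil2\ln n\rceil$ and $M=2d^3k$. The template $X$ is the lexicographically first simple $d$-regular graph on $[M]$ whose adjacency matrix, also denoted by $X$, satisfies
\begin{equation}\label{eq:template}
\Big\|X-\frac dM\mathbf 1\mathbf 1^{\top}\Big\|\le2\sqrt d\,.
\end{equation}
For $d\le4$ every $d$-regular graph qualifies, and for $d\ge5$ one exists by Theorem~\ref{thm:friedman}. We write $a\sim b$ for adjacency in $X$. The parameters of the first stage are
\[
\eps=2^{-32}d^{-2},\qquad K=\eps^{-2},\qquad R=4\eps^{-2},\qquad
\alpha_t=1+\eps-(1-4\eps)\frac{t-1}{K}\,.
\]
Thus $\alpha_t$ decreases from $\alpha_1=1+\eps$ to $\alpha_{K+1}=5\eps$. Those of the second stage are
\[
y_*=40\ln n,\qquad y_1=2^{10},\qquad y_{j+1}=\min\big\{y_*,\,2^{y_j/2^{j+3}}\big\}\,.
\]
Let $J$ be the first index with $y_J=y_*$. Put $\nu_j=2^{-j-1}$ for $j<J$, and $\nu_J=1-\sum_{j<J}\nu_j\ge1/2$.

\begin{algorithm}[H]
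\caption{Protocol \lore$(d)$. All random choices are independent.}
\begin{algorithmic}[1]
\State Each client $v$ picks a uniform $a(v)\in[M]$. It names its balls $(v,b)$, for $b\sim a(v)$.
\State Each server $u$ picks uniform $b(u)\in[M]$ and $\tau(u)\in[K]$, and picks $\sigma(u)\in[J]$ with law $\nu$. It has a \emph{slot} $(u,a)$ for each $a\sim b(u)$, and one \emph{spare slot}.
\For{$t=1,\dots,K$}\Comment{Stage I}
\State \textsc{Phase 1:} for each alive ball $(v,b)$ and each $u\in N(v)$, with probability $RM/(\alpha_t\Delta_v)$, client $v$ sends the request $(a(v),b)$ to $u$.
\State \textsc{Phase 2:} for each slot $(u,a)$ with $\tau(u)=t$, let $q$ be the number of requests $(a,b(u))$ that $u$ has just received. The slot is offered to at most one of them, to each with probability $1/\max\{R,q\}$.
\State Each ball that has offers takes one of them uniformly at random.
\EndFor
\For{$j=1,\dots,J$}\Comment{Stage II}
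\State \textsc{Phase 1:} for each alive ball of a client $v$ and each $u\in N(v)$, with probability $y_j/\Delta_v$, client $v$ sends a request for that ball to $u$.
\State \textsc{Phase 2:} each server $u$ with $\sigma(u)=j$ offers its spare slot to a uniformly random request of this round, if there is one.
\State Each ball that has offers takes one of them uniformly at random.
\EndFor
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Remarks.}
(i) A ball is \emph{alive} until it takes an offer. Its client then informs the server in the next round. (ii) A slot is offered at most once, and is lost if the offer is declined. In particular the load never exceeds $d+1$. (iii) Every client can toss all its request coins before communication starts.

\subsection{Performance Analysis of \lore}

In the following statements $\eta=\eta(d)=360\,d^3\eps^{-6}$, and $C$ is an absolute constant.

\begin{theorem}\label{thm:main}
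Let $d\in\mathbb N$ and $\rho\ge1$ be constants. Let $G((\sC,\sS),E)$ be any bipartite graph with $\Delta\ge\eta\ln^2n$ and $\rho_u\le\rho$ for all $u\in\sS$. With probability $1-\bigO(n^{-2})$, \lore\ assigns all balls in $\log^*n+\bigO(1)$ rounds, using $\bigO(n\log n)$ messages of $\bigO(\log\log n)$ bits, the maximum load is at most $\lceil\rho\rceil(d+1)$, and
\[
\|A-dP\|\le C\sqrt{\lceil\rho\rceil d}\,.
\]
\end{theorem}

On a regular graph, some server must have load at least $d$. Moreover, a row of $A$ has norm at least $\sqrt d$ and a row of $dP$ has norm $o(1)$, so every assignment has $\|A-dP\|\ge\sqrt d-o(1)$.

For an undirected graph $H$, let $A_H$ and $L_H$ be its adjacency matrix and its Laplacian.

\begin{theorem}\label{thm:expander}
Let $d\in\mathbb N$ be a constant, and let $G$ be any simple $\Delta$-regular graph on $n$ nodes with $\Delta\ge\eta\ln^2n$. With probability $1-\bigO(n^{-2})$, within the time and message bounds of Theorem~\ref{thm:main}, a variant of \lore\ selects a simple spanning subgraph $H$ of $G$ with all degrees in $\{2d,2d+1\}$ and
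\[
\Big\|A_H-\frac{2d}{\Delta}A_G\Big\|\le C\sqrt d\,,\qquad
\Big\|L_H-\frac{2d}{\Delta}L_G\Big\|\le C\sqrt d\,.
\]
\end{theorem}

Both Laplacians vanish on constant vectors. Applying the second bound to the vectors orthogonal to them gives the following consequence.

\begin{cor}\label{cor:sparsifier}
In Theorem~\ref{thm:expander}, suppose that the second smallest eigenvalue of $L_G$ is at least $\gamma\Delta$, and put $\delta=C/(\gamma\sqrt d)$. Then
\[
(1-\delta)L_G\preceq\frac{\Delta}{2d}L_H\preceq(1+\delta)L_G\,.
\]
In particular, for constant $\gamma>0$ and $d\ge4C^2/\gamma^2$, the graph $H$ is a bounded-degree expander.
\end{cor}

In the lower bound, nodes know $n$, $\Delta$ and their side of the graph, and links are numbered at random. In each phase, every node may send arbitrary messages to all its neighbors.

\begin{theorem}\label{thm:lower}
Let $c\in\mathbb N$ and $\kappa>0$ be constants. Let $G$ be any $\Delta$-regular bipartite graph with $n$ clients, $\Delta>c$, and girth larger than $4\log^*n+2$. Suppose that, with probability at least $1-n^{-\kappa}$, a protocol lets every client choose a neighbor within $T$ rounds so that no server is chosen more than $c$ times. Then $T\ge\log^*n-\bigO(1)$, where the constant depends only on $c$ and $\kappa$.
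\end{theorem}

The theorem covers, for example, the bipartite Ramanujan graphs of \cite{LPS} with polylogarithmic degree. It applies to the tasks of both Theorem~\ref{thm:main} and Theorem~\ref{thm:expander}, since each client can choose one of its selected edges.

The last statement explains why a new protocol is needed. The \emph{$m$-fold blow-up} of a graph replaces each node by a cloud of $m$ nodes, and each edge by a complete bipartite graph. It preserves the non-zero singular values of $P$, and hence the spectral expansion.

\begin{prop}\label{prop:saer}
Let $c,d\in\mathbb N$ be constants and $m=cd$. Let $G$ be the $m$-fold blow-up of any regular bipartite graph. Suppose that $G$ has $n$ clients and degree $\Delta$, with $2m\le\Delta\le n^{1/(md+3)}$. Then, w.h.p., the requests accepted by \saer$(c,d)$ form a graph with a connected component of $m+d$ nodes, and $\|A-dP\|\ge d/2$. The same holds for the client-server version of \raes$(c,d)$.
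\end{prop}

Section~\ref{sec:main} proves Theorem~\ref{thm:main} for $\rho=1$, which contains all the ideas. Sections~\ref{sec:expander} and~\ref{sec:lower} prove Theorems~\ref{thm:expander} and~\ref{thm:lower}. The appendices contain the cited tools, the proof of Proposition~\ref{prop:saer}, and the reduction for $\rho>1$.

\section{Proof of Theorem \ref{thm:main}: The Case $\rho=1$}\label{sec:main}

Assume that $\rho_u\le1$ for all $u$. Since $M\le6d^3\ln n$, the choice of $\eta$ gives
\begin{equation}\label{eq:beta}
\frac M\Delta\le\frac{\eps^6}{60\ln n}\,.
\end{equation}
In particular, all the probabilities in the protocol are at most $1$.

\begin{definition}
Let $B$ be the assignment matrix at the end of Stage I. Let $m_j(v)$ be the number of alive balls of $v$ at the start of round $j$ of Stage II. The \emph{demand} on a server $u$ at that time is
\[
h_j(u)=\sum_{v\in N(u)}\frac{m_j(v)}{\Delta_v}\,.
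\]
\end{definition}

The theorem follows from one lemma for each stage.

\begin{lemma}[Stage I]\label{lem:stageI}
With probability $1-\bigO(n^{-3})$, we have $\|B-dP\|\le C_1\sqrt d$, and $h_1(u)\le5\eps d$ for all $u\in\sS$.
\end{lemma}

\begin{lemma}[Stage II]\label{lem:stageII}
We have $J\le\log^*n$ and $\sum_{j\le J}y_j\le3y_*$. Condition on any outcome of Stage I with $m_1(v)\le2d$ for all $v$ and $h_1(u)\le2^{-10}$ for all $u$. Then Stage II assigns all the remaining balls with probability $1-\bigO(n^{-3})$. This remains true if, in each round, each client avoids up to $2d+1$ neighbors, chosen according to the past.
\end{lemma}

Indeed $5\eps d\le2^{-10}$, so all balls are assigned and all servers informed within $K+J+1\le\log^*n+\bigO(1)$ rounds. The matrix $A-B$ is non-negative, with row sums at most $d$ and column sums at most $1$. By \eqref{eq:schur}, $\|A-dP\|\le(C_1+1)\sqrt d$. The work is bounded in Subsection~\ref{ssec:work}.

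\subsection{Proof of Lemma \ref{lem:stageI}}

We pass from $dP$ to $B$ through the matrix
\[
Q_{vu}=M\,X_{a(v),b(u)}\,P_{vu}\,,
\]
which is the fractional assignment restricted to the edges allowed by the template, and rescaled.

\begin{lemma}[Good labels]\label{lem:labels}
With probability $1-\bigO(n^{-3})$, the labels $a,b,\tau$ satisfy the following.
\begin{enumerate}
\item[(L1)] For all $v\in\sC$, $b\in[M]$ and $t\in[K]$, the number of $u\in N(v)$ with $b(u)=b$ and $\tau(u)=t$ lies between $(1-\eps)\Delta_v/(MK)$ and $(1+\eps)\Delta_v/(MK)$.
\item[(L2)] For all $u\in\sS$ and $a\in[M]$, the sum of $M/\Delta_v$ over the $v\in N(u)$ with $a(v)=a$ is within $\eps$ of $\rho_u$.
\item[(L3)] $\|Q-dP\|\le12\sqrt d$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Theorem~\ref{thm:chernoff} and \eqref{eq:beta}, each condition in (L1) and (L2) fails with probability at most $2n^{-10}$. There are $\bigO(n\log n)$ such conditions.

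For (L3), let $Y=X-\frac dM\mathbf1\mathbf1^\top$ and $Z=Y\otimes P$. The rows of $Z$ are indexed by pairs $(a,v)$, and its columns by pairs $(b,u)$. Let $Z_1$ consist of the columns $(b(u),u)$ of $Z$, and let $Z_2$ consist of the rows $(a(v),v)$ of $Z_1$. Then $Q-dP=MZ_2$. By \eqref{eq:schur} we have $\|P\|\le1$, so $\|Z\|^2\le4d$ by \eqref{eq:template}. Every row and every column of $Y$ has squared norm at most $d$.

The matrix $Z_1Z_1^\top$ is a sum of independent positive semidefinite matrices, one for each server, and its mean is $ZZ^\top/M$. Each term has norm at most $d\sum_vP_{vu}^2\le d/\Delta$. Theorem~\ref{thm:matrix} gives
\[
\Prc{\|Z_1\|^2\ge24d/M}\le Mn\,2^{-24\Delta/M}\le n^{-3}\,.
\]
Now fix server labels for which (L1) holds and $\|Z_1\|^2\le24d/M$. By (L1), the row $(a,v)$ of $Z_1$ has squared norm
\[
\frac1{\Delta_v^2}\sum_{u\in N(v)}Y_{a,b(u)}^2\le\frac1{\Delta_v^2}\cdot\frac{2\Delta_v}{M}\cdot d\le\frac{2d}{M\Delta}\,.
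\]
The matrix $Z_2^\top Z_2$ is a sum of independent terms, one for each client, and its mean is $Z_1^\top Z_1/M$. The same theorem gives $\|Z_2\|^2\le144d/M^2$, except with probability $n\,2^{-72\Delta/M}\le n^{-3}$.
\end{proof}

For the rest of this subsection we fix labels that satisfy (L1)--(L3). All probabilities and expectations are conditional on them.

\begin{definition}
A \emph{block} is an ordered pair $e=(a,b)$ with $a\sim b$. Its balls are the $(v,b)$ with $a(v)=a$, and its slots are the $(u,a)$ with $b(u)=b$. Let $B_e$ be the $\sC\times\sS$ matrix of the assignments made in the block during Stage I. For every server $u$, whatever its label, let $w_t^e(u)$ be the sum of $M/\Delta_v$ over the $v\in N(u)$ that have an alive ball in the block at the start of round $t$. The index $t=K+1$ refers to the end of the stage.
\end{definition}

There are $dM$ blocks, and $B=\sum_eB_e$. Each $B_e$ is the matrix of a matching. Different blocks share no balls, slots or coins, so the $B_e$ are independent. We omit the superscript $e$ when the block is fixed.

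\smallskip
\noindent\textbf{Round-by-Round Analysis of a Block.}
The cap $R$ makes the chance of an offer almost independent of the demand on the server.

\begin{lemma}[One round]\label{lem:round}
Fix a block $(a,b)$ and its history before round $t$. Let $(v,b)$ be an alive ball of the block, and let $u\in N(v)$ have $b(u)=b$ and $\tau(u)=t$. Let $\pi_{vu}$ be the probability that the slot $(u,a)$ is offered to this ball. Then
\begin{equation}\label{eq:offer}
\pi_{vu}\le\frac{M}{\alpha_t\Delta_v}\,,\qquad\text{and}\qquad
\pi_{vu}\ge(1-\eps)\frac{M}{\alpha_t\Delta_v}\quad\text{if }w_t(u)\le\alpha_t\,.
\end{equation}
If $w_t(u)\le\alpha_t$ for all servers $u$, then
\begin{equation}\label{eq:survive}
1-\frac{1+\eps}{K\alpha_t}\le\Prc{\text{the ball survives round }t}\le1-\frac{1-3\eps}{K\alpha_t}\,.
\end{equation}
Moreover, the survival indicators of the alive balls are negatively associated.
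\end{lemma}

\begin{proof}
Let $q'$ be the number of requests that the slot gets from other balls. Then
\[
\pi_{vu}=\frac{RM}{\alpha_t\Delta_v}\;\E\left[\frac1{\max\{R,1+q'\}}\right],
\]
which gives the upper bound. If $w_t(u)\le\alpha_t$, then $q'$ is a sum of independent indicators whose mean and variance are at most $R$. Hence $\E\max\{R,1+q'\}\le R+1+\sqrt R\le(1+\eps)R$, and Jensen's inequality gives the lower bound.

Different slots make their offers independently, because the request coins are independent across servers. So the ball survives with probability $\prod_u(1-\pi_{vu})$. By (L1) and \eqref{eq:offer},
\begin{equation}\label{eq:total}
\frac{1-2\eps}{K\alpha_t}\le\sum_u\pi_{vu}\le\frac{1+\eps}{K\alpha_t}\,.
\end{equation}
The product is at least $1-\sum_u\pi_{vu}$. With $x=(1-2\eps)/(K\alpha_t)\le\eps$, it is at most $\exp(-x)\le1-(1-\eps)x$. This proves \eqref{eq:survive}.

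The offer indicators of one slot sum to at most $1$, and the slots are independent. The survival of a ball is a non-increasing function of the indicators of the offers to that ball. Theorem~\ref{thm:na} now gives negative association.
\end{proof}

\begin{lemma}[Trajectory of a block]\label{lem:trajectory}
For each block, with probability at least $1-n^{-8}$, for all $t\le K+1$ and all $u\in\sS$,
\begin{equation}\label{eq:trajectory}
\alpha_t-8\eps-(1-\rho_u)\le w_t(u)\le\alpha_t\,.
\end{equation}
Moreover, each ball is alive at the start of round $t$ with probability at most $\alpha_t$.
\end{lemma}

\begin{proof}
Let $\mathcal E_t$ be the event that $w_s(u)\le\alpha_s$ for all $s\le t$ and all $u$. By (L2), $\mathcal E_1$ holds and $\alpha_1-w_1(u)\le2\eps+1-\rho_u$. Given a history in $\mathcal E_t$, \eqref{eq:survive} yields
\[
w_t(u)-\frac{1+\eps}K\le\E\,w_{t+1}(u)\le\alpha_t-\frac{1-3\eps}K=\alpha_{t+1}-\frac\eps K\,.
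\]
The variable $w_{t+1}(u)$ is a sum of negatively associated terms in $[0,M/\Delta]$. We apply Theorem~\ref{thm:chernoff} with $\mu=2$. The variable deviates from its mean by $\eps/K=\eps^3$ or more with probability at most $2\exp(-\eps^6\Delta/(6M))\le2n^{-10}$. If no such deviation occurs, then $\mathcal E_{t+1}$ holds and $\alpha_t-w_t(u)$ grows by at most $6\eps/K$ in this round. A union bound over $t$ and $u$ proves \eqref{eq:trajectory}.

Fix a ball, and let $g_t$ be the probability that it is alive at the start of round $t$ and $\mathcal E_t$ holds. Then $g_1=1\le\alpha_1-\eps/K$, and $g_{t+1}\le g_t\big(1-\frac{1-3\eps}{K\alpha_t}\big)$ by \eqref{eq:survive}. By induction, $g_t\le\alpha_t-\eps/K$. So the ball is alive with probability at most $g_t+n^{-8}\le\alpha_t$.
\end{proof}

\smallskip
\noindent\textbf{The Mean and the Fluctuation.}
The last statement of Lemma~\ref{lem:trajectory} cancels the factor $1/\alpha_t$ in \eqref{eq:offer}.

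\begin{lemma}[Mean]\label{lem:mean}
$\|Q-\E B\|\le\sqrt d$.
\end{lemma}

\begin{proof}
We can have $B_{vu}=1$ only if $u\in N(v)$, $a(v)\sim b(u)$, and the ball $(v,b(u))$ is alive in round $t=\tau(u)$ and gets an offer from $u$. For such a pair, $\E B_{vu}\le\alpha_t\cdot M/(\alpha_t\Delta_v)=Q_{vu}$. So $Q-\E B$ is non-negative.

By (L1) and (L2), all row and column sums of $Q$ are at most $(1+\eps)d$. Each ball survives the stage with probability at most $5\eps$, so the row sums of $\E B$ are at least $(1-5\eps)d$. By \eqref{eq:schur}, $\|Q-\E B\|^2\le6\eps d\cdot2d\le d$.
\end{proof}

The next lemma is the reason for using a template. It needs only that the $B_e$ are independent matchings between the label classes.

\begin{lemma}[Fluctuation]\label{lem:fluct}
With probability at least $1-n^{-3}$, we have $\|B-\E B\|\le12C_0\sqrt d$, where $C_0=10^{14}$.
\end{lemma}

\begin{proof}
Call a closed walk in $X$ \emph{even} if it traverses each edge an even number of times. Let $\widetilde X$ be obtained from $X$ by giving each edge an independent uniform sign. The number of even closed walks of length $2k$ from a vertex $a$ equals $\E(\widetilde X^{2k})_{aa}$.

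We always have $\|\widetilde X\|\le d$. Moreover, $\|\widetilde X\|\le C_0\sqrt d$ except with probability $\exp(-M/d^2)=\exp(-2dk)$. For $d\le4$ this is trivial, and for $d\ge5$ it is Theorem~\ref{thm:ackm} with $\lambda=2\sqrt d$. So the number of these walks is at most
\begin{equation}\label{eq:walks}
\E\|\widetilde X\|^{2k}\le(C_0\sqrt d)^{2k}+d^{2k}\exp(-2dk)\le(2C_0\sqrt d)^{2k}\,.
\end{equation}

Write $\|F\|_{2k}=(\tr(FF^\top)^k)^{1/2k}\ge\|F\|$ for the Schatten norm. Let $(B'_e)$ be an independent copy of $(B_e)$, and let $s_e$ be independent uniform signs. By Jensen's inequality, the symmetry of the independent differences $B_e-B_e'$, and the triangle inequality,
\[
\E\|B-\E B\|_{2k}^{2k}\le\E\Big\|\sum_es_e(B_e-B'_e)\Big\|_{2k}^{2k}\le2^{2k}\,\E\Big\|\sum_es_eB_e\Big\|_{2k}^{2k}\,.
\]
The last expectation equals
\[
\sum_{e_1,\dots,e_{2k}}\E[s_{e_1}\cdots s_{e_{2k}}]\;\E\tr\big(B_{e_1}B_{e_2}^\top\cdots B_{e_{2k-1}}B_{e_{2k}}^\top\big)\,.
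\]
The trace vanishes unless $e_{2i-1}=(a_i,b_i)$ and $e_{2i}=(a_{i+1},b_i)$ for a closed walk $a_1,b_1,\dots,a_k,b_k,a_{k+1}=a_1$ in $X$. This walk determines the sequence of blocks. The expectation of the signs vanishes unless each block occurs an even number of times, and in that case the walk is even.

Each product is the matrix of a partial permutation of the clients with label $a_1$, so its trace is at most the number of these clients. Summing over $a_1$ and using \eqref{eq:walks}, we obtain
\[
\E\|B-\E B\|^{2k}\le n\,(4C_0\sqrt d)^{2k}\,.
\]
By Markov's inequality, the claimed bound fails with probability at most $n\,3^{-2k}\le n^{-3}$.
\end{proof}

\smallskip
\noindent\textbf{Wrapping up.}
Property (L3) and Lemmas~\ref{lem:mean} and~\ref{lem:fluct} give $\|B-dP\|\le C_1\sqrt d$ with $C_1=13+12C_0$. By Lemma~\ref{lem:trajectory} and a union bound over the $dM$ blocks,
\[
h_1(u)=\frac1M\sum_ew^e_{K+1}(u)\le5\eps d\qquad\text{for all }u\,.
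\]
The total failure probability is $\bigO(n^{-3})$. This proves Lemma~\ref{lem:stageI}.

\subsection{Proof of Lemma \ref{lem:stageII}}

Put $z_j=y_j/2^{j+5}$, so that $z_1=16$. For $j+1<J$ we have $z_{j+1}=2^{4z_j-j-6}$. Induction gives $z_j\ge j+6$ and $z_{j+1}\ge2^{z_j}$ in this range. So $y_{J-1}$ is at least a tower of $J-1$ twos. Since $y_{J-1}<n$, we get $J\le\log^*n$. The terms $y_1,\dots,y_{J-1}$ at least double at each step, so $\sum_{j\le J}y_j\le3y_*$.

The values $\sigma(u)$ are independent of Stage I, and $\nu_j\Delta=\omega(\log n)$ for all $j\le J$. By Theorem~\ref{thm:chernoff}, except with probability $n^{-3}$, each client $v$ has at least $\frac34\nu_j\Delta_v$ neighbors with $\sigma(u)=j$, for each $j$. Fix such values. After the avoided neighbors are removed, at least $\nu_j\Delta_v/2$ remain.

We show by induction that $h_j(u)\le1/y_j$ for all $u$. This holds for $j=1$. If it holds for $j$, then each server expects at most one request in round $j$. By Jensen's inequality, a request sent to a server with $\sigma(u)=j$ gets the offer with probability at least $1/2$. The servers act independently, so a ball of $v$ survives the round with probability at most
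\begin{equation}\label{eq:stageII}
\Big(1-\frac{y_j}{2\Delta_v}\Big)^{\nu_j\Delta_v/2}\le\exp(-\nu_jy_j/4)\,.
\end{equation}
For $j<J$ this is at most $1/y_{j+1}$. Hence $\E\,h_{j+1}(u)\le1/(y_jy_{j+1})\le1/(6y_{j+1})$. As in Lemma~\ref{lem:round}, the survival indicators are negatively associated, and each has weight at most $1/\Delta$ in $h_{j+1}(u)$. By Theorem~\ref{thm:chernoff},
\[
\Prc{h_{j+1}(u)\ge1/y_{j+1}}\le2^{-\Delta/y_*}\le n^{-10}\,.
\]
A union bound completes the induction. In round $J$, the bound \eqref{eq:stageII} is at most $\exp(-y_*/8)=n^{-5}$. There are at most $2dn$ balls, so the lemma follows.

\subsection{The Work Complexity of \lore}\label{ssec:work}

Toss the request coins of every ball in every round, whether or not the ball is alive. The number of requests is at most the number of successes. This is a sum of independent indicators with mean at most
\[
dn\Big(\frac{KRM}{5\eps}+3y_*\Big)=\bigO(n\log n)\,.
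\]
By Theorem~\ref{thm:chernoff}, it is $\bigO(n\log n)$ with probability at least $1-n^{-3}$. Each request causes at most one offer and one confirmation. In one round a link carries $\bigO(d)$ of these, each consisting of $\bigO(1)$ labels or ball indices. This amounts to $\bigO(\log M)=\bigO(\log\log n)$ bits.

\section{Proof of Theorem \ref{thm:expander}: Expander Extraction}\label{sec:expander}

Each node of $G$ acts both as a client and as a server, with independent labels for the two roles. Client $v$ is adjacent to server $u$ when $uv$ is an edge. Thus $P=A_G/\Delta$ and $\rho_u=1$. An edge is \emph{selected} when a ball is assigned along it. Three changes make the selected graph $H$ simple and almost regular.
\begin{enumerate}
\item Call the ordered pair $(v,u)$ \emph{barred} if $a(u)\sim b(v)$. In Stage I, node $v$ attaches $b(v)$ to its requests, and $u$ discards them if $(v,u)$ is barred.
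\item After Stage I and one round of confirmations, a node with $2d-m$ selected edges enters Stage II with $m$ balls. That is, it has one ball for each of its unassigned balls and one for each of its empty non-spare slots.
\item In Stage II no request is sent along an edge that is already selected. An edge selected from both ends in the same round is kept once.
\end{enumerate}
If $B_{vu}=1$ then $a(v)\sim b(u)$, so $(u,v)$ is barred and $B_{uv}=0$. Hence $B+B^\top$ is the adjacency matrix of a simple graph of maximum degree at most $2d$.

\smallskip
\noindent\textbf{The Effect of Barred Pairs.}
With probability $1-\bigO(n^{-3})$, the labels also satisfy the following.
\begin{enumerate}
\item[(L4)] The lower bound in (L1) still holds if we count only the $u$ for which $(v,u)$ is not barred.
\item[(L5)] For all $u$ and $a$, at most $\eps\Delta/M$ nodes $v\in N(u)$ have $a(v)=a$ and $(v,u)$ barred.
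\end{enumerate}
Indeed, given the labels of $v$, the count in (L4) is binomial with mean $(1-d/M)\Delta/(MK)$. Given the labels of $u$, the count in (L5) is binomial with mean $d\Delta/M^2$. Since $d/M\le\eps/6$, both claims follow from Theorem~\ref{thm:chernoff} and \eqref{eq:beta}.

Fix labels that satisfy (L1)--(L5). In Lemma~\ref{lem:round} we now have $\pi_{vu}=0$ for barred pairs. For the other pairs \eqref{eq:offer} is unchanged, since discarding requests only decreases $q'$. The lower bound in \eqref{eq:total} follows from (L4), so \eqref{eq:survive} holds, and so does negative association. Lemmas~\ref{lem:trajectory}--\ref{lem:fluct} use nothing else from Lemma~\ref{lem:round} except the upper bound in \eqref{eq:offer}. They therefore remain valid.

Thus, with probability $1-\bigO(n^{-3})$, we have $\|B-dP\|\le C_1\sqrt d$, \eqref{eq:trajectory} holds in every block, and each neighborhood contains at most $5\eps d\Delta$ unassigned balls. It remains to count the empty slots.

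\begin{lemma}[Few empty slots]\label{lem:slots}
With probability $1-\bigO(n^{-3})$, for every node $x$, the nodes of $N(x)$ have at most $48\sqrt\eps\,d\Delta$ empty non-spare slots after Stage I.
\end{lemma}

\begin{proof}
Fix $x$, a block $(a,b)$ and a round $t$. Let $U$ be the set of $u\in N(x)$ with $b(u)=b$ and $\tau(u)=t$. By (L1), $|U|\le2\Delta/(MK)$.

Suppose first that $\alpha_t\ge\sqrt\eps$, and fix the history before round $t$. Order the slots of the block uniformly at random, and let each ball take its first offer. This does not change the law of the process, because different balls get their offers from disjoint sets of slots. Reveal the offers in this order.

When the slot of $u\in U$ is reached, let $w'(u)$ be the part of $w_t(u)$ that comes from balls with no offer so far. Call $u$ \emph{ready} if $w_t(u)\le\alpha_t$ and $w'(u)\ge\alpha_t-9\eps$. By (L5), barred pairs contribute at most $\eps$ to $w'(u)$. By \eqref{eq:offer}, the slot of a ready node is filled with conditional probability at least
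\[
(1-\eps)\frac{\alpha_t-10\eps}{\alpha_t}\ge1-11\sqrt\eps\,.
\]
So the number of ready nodes of $U$ whose slot stays empty is stochastically dominated by a binomial variable with parameters $|U|$ and $11\sqrt\eps$. By Theorem~\ref{thm:chernoff} and \eqref{eq:beta}, it exceeds $44\sqrt\eps\,\Delta/(MK)$ with probability at most $2n^{-10}$. When \eqref{eq:trajectory} holds, every node of $U$ is ready, since $\rho_u=1$ and
\[
w'(u)\ge w_{t+1}(u)\ge\alpha_{t+1}-8\eps\ge\alpha_t-9\eps\,.
\]

Since $\alpha_t\ge(K+1-t)/(2K)$, at most $2\sqrt\eps K$ rounds have $\alpha_t<\sqrt\eps$. Their sets $U$ contain at most $4\sqrt\eps\,\Delta/M$ nodes in total. So the block leaves at most $48\sqrt\eps\,\Delta/M$ empty slots in $N(x)$. A union bound and a sum over the $dM$ blocks complete the proof.
\end{proof}

\smallskip
\noindent\textbf{Wrapping up.}
Stage II starts with $h_1(x)\le5\eps d+48\sqrt\eps\,d\le2^{-10}$ for all $x$. A node that enters it with $m$ balls gains one new edge for each ball it places, and at most one further edge through its spare slot. So its degree never exceeds $2d+1$, and Lemma~\ref{lem:stageII} applies. Once all balls are placed, every degree is $2d$ or $2d+1$.

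Let $F$ be the assignment matrix of Stage II. By \eqref{eq:schur}, $\|F\|\le\sqrt{2d}$. The matrix $A_H-B-B^\top$ is non-negative and entrywise at most $F+F^\top$. Since $P$ is symmetric,
\[
\|A_H-2dP\|\le2C_1\sqrt d+2\sqrt{2d}\,.
\]
The matrix $L_H-\frac{2d}\Delta L_G$ is the sum of $2dP-A_H$ and a diagonal matrix with entries in $\{0,1\}$. Both bounds of the theorem therefore hold with $C=2C_1+4$. The work is bounded as in Subsection~\ref{ssec:work}, with at most $2d$ balls per node.

\section{Proof of Theorem \ref{thm:lower}: The Lower Bound}\label{sec:lower}

We work on the infinite $\Delta$-regular tree, whose nodes are alternately clients and servers. Each node has an independent \emph{input}, which consists of its random bits and a uniformly random numbering of its links.

\begin{definition}
A \emph{rule of radius $r$} lets each node on one side mark some of its edges, as a function of the inputs within distance $r$ of that node. The rule must commute with the automorphisms of the tree that preserve the sides.
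\begin{itemize}
\item In a \emph{client rule}, each client marks at most one edge. Its \emph{loss} is $1-\E\min\{c,\ell\}$, where $\ell$ is the number of marked edges at a given server.
\item In a \emph{server rule}, each server marks at most $c$ edges. Its \emph{loss} is the probability that a given client has no marked edge.
\end{itemize}
\end{definition}

These automorphisms act transitively on the edges. So any set of edges defined from such rules has the same expected degree at a client as at a server. We call this fact \emph{symmetry}. It shows that the loss of a client rule equals
\begin{equation}\label{eq:loss}
\Prc{\text{a given client marks nothing}}+\E(\ell-c)_+\,.
\end{equation}

We also use the following independence property. Take a rule of radius $r$ and a node $w$ on the side that does not mark. Given the inputs within distance $r-1$ of $w$, the edges at $w$ are marked independently. Indeed, the remaining inputs seen by different neighbors of $w$ lie in disjoint subtrees.

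\begin{lemma}\label{lem:bernoulli}
Let $\ell$ be a sum of independent indicators with means $q_1\ge\dots\ge q_\Delta$. Put $\varphi=\E(\ell-c)_+$ and $\mu=\sum_{i>c}q_i$. Then $\mu\le(c+1)\big(2\varphi^{1/(c+1)}+\varphi\big)$.
\end{lemma}

\begin{proof}
Let $g=\mu/(c+1)$. If $g\ge1$, then $\varphi\ge\E\ell-c\ge\mu-c\ge g$. Otherwise, split the indices into residue classes modulo $c+1$. By monotonicity, the means in each class sum to at least $q_{c+1}+q_{2(c+1)}+\cdots\ge g$. So each class contains a success with probability at least $1-\exp(-g)\ge g/2$. Hence $\varphi\ge\Prc{\ell\ge c+1}\ge(g/2)^{c+1}$.
\end{proof}

\begin{lemma}[From clients to servers]\label{lem:cs}
A client rule of radius $r\ge1$ and loss $p$ yields a server rule of radius $r-1$ and loss at most $(3c+4)p^{1/(c+1)}$.
\end{lemma}

\begin{proof}
Given the inputs within distance $r-1$, a server computes the conditional probabilities $q_1\ge\dots\ge q_\Delta$ that the old rule marks its edges. It breaks ties by link number and marks the first $c$ edges.

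A client has no newly marked edge only if it marked nothing, or if its old mark is not a new mark. By \eqref{eq:loss}, the first event has probability at most $p$, and $\E\varphi\le p$. By symmetry, the second event has probability $\E\mu$. Lemma~\ref{lem:bernoulli} and Jensen's inequality give $\E\mu\le3(c+1)p^{1/(c+1)}$.
\end{proof}

\begin{lemma}[From servers to clients]\label{lem:sc}
A server rule of radius $r\ge1$ and loss $p$ yields a client rule of radius $r-1$ whose loss is at most $(c+1)/L+pL^{2L}$, for every $L\ge2$.
\end{lemma}

\begin{proof}
Given the inputs within distance $r-1$, a client computes the conditional probabilities $q_1\ge\dots\ge q_\Delta$ that the old rule marks its edges. It breaks ties by link number and marks the first edge.

At a server, at most $c$ edges are marked by both rules, and by symmetry their expected number is $\E q_1$. So the new loss is at most $\E(1-q_1)$.

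Put $s=\sum_iq_i$. By symmetry $\E s\le c$, so $\Prc{s>L}\le c/L$. For $0\le q\le1-1/L$, concavity gives $\ln(1-q)\ge-2q\ln L$. Hence, if $q_1\le1-1/L$ and $s\le L$, the old rule leaves the client without a mark with conditional probability $\prod_i(1-q_i)\ge L^{-2L}$. This case therefore has probability at most $pL^{2L}$. Altogether, $\E(1-q_1)\le1/L+c/L+pL^{2L}$.
\end{proof}

\begin{lemma}[Radius zero]\label{lem:zero}
Every client rule of radius $0$ has loss at least $p_0$, where $p_0>0$ depends only on $c$.
\end{lemma}

\begin{proof}
Let $p$ be the loss. The edges at a server are marked independently, with a common probability that is at least $(1-p)/\Delta$ by \eqref{eq:loss}. Since $\Delta>c$, in Lemma~\ref{lem:bernoulli} we have $\mu\ge(1-p)/(c+1)$ and $\varphi\le p$. So $1-p\le3(c+1)^2p^{1/(c+1)}$, which fails for small $p$.
\end{proof}

\smallskip
\noindent\textbf{Wrapping up.}
We may assume that $T\le\log^*n$. The protocol has $2T$ phases, so it defines a client rule of radius $2T$, in which a client marks the edge it has chosen, if any. By the girth assumption, the number $\ell$ of marks at a server has the same law in $G$ as in the tree. When the protocol succeeds, the sum of $\min\{c,\ell\}$ over the $n$ servers of $G$ equals $n$. So the loss is at most $n^{-\kappa}$.

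Suppose that a client rule of radius $r\ge2$ has loss at most $\exp(-x)$. Apply Lemma~\ref{lem:cs}, and then Lemma~\ref{lem:sc} with $L=\sqrt x$. If $x$ is at least a suitable constant $x_*=x_*(c)\ge4$, we obtain a client rule of radius $r-2$ with loss at most
\[
\frac{c+1}{\sqrt x}+(3c+4)\exp\Big(\sqrt x\ln x-\frac x{c+1}\Big)\le\exp\Big(-\frac{\ln x}3\Big)\,.
\]
Take $x_*$ so large that also $\exp(-x_*)<p_0$. Start from $x_0=\kappa\ln n$, and put $x_{i+1}=(\ln x_i)/3$ as long as $x_i\ge x_*$. If $x_0,\dots,x_T$ were all at least $x_*$, we would obtain a rule that contradicts Lemma~\ref{lem:zero}. So $x_i<x_*$ for some $i\le T$.

It follows that $x_0$ is at most the $T$-th iterate of $f(x)=\exp(3x)$ at $x_*$. Since $10f(x)\le2^{10x}$ for $x\ge1$, we get $\log^*(10\kappa\ln n)\le T+\log^*(10x_*)$. This proves the theorem.

\section{Conclusions and Future Work}

On regular topologies of degree at least $\eta\ln^2n$, an assignment can be balanced on every server and across every cut in $\log^*n+\bigO(1)$ rounds. On those of large girth, bounded load alone takes as long, up to an additive constant. In particular, a regular expander of such degree can find a bounded-degree expander inside itself by looking only a distance $\bigO(\log^*n)$ around each node.

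Several questions remain. We do not know whether expansion can be preserved with linear work and short messages when the degree is polylogarithmic. Our extra factor $\log n$ is the cost of finding a neighbor with a given label. The degree bound is a product of two logarithms, one for the size of the template and one for concentration inside a block, and perhaps one of them can be saved. It would also be interesting to know whether a local protocol can approach the Ramanujan constant in the spectral error.

\appendix

\section{Mathematical Tools}

\begin{theorem}[Negative association, \cite{DR,DP}]\label{thm:na}
Indicators whose sum is always at most $1$ are negatively associated. A union of independent negatively associated families is negatively associated. Non-increasing functions of disjoint subfamilies of a negatively associated family are negatively associated.
\end{theorem}

\begin{theorem}[Chernoff bounds, \cite{DP}]\label{thm:chernoff}
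Let $S$ be a sum of independent, or negatively associated, variables in $[0,\beta]$, and let $\mu\ge\E S$. For $0<\delta\le1$ and $z\ge6\mu$,
\[
\Prc{|S-\E S|\ge\delta\mu}\le2\exp\Big(-\frac{\delta^2\mu}{3\beta}\Big)\,,\qquad\Prc{S\ge z}\le2^{-z/\beta}\,.
\]
\end{theorem}

\begin{theorem}[Matrix Chernoff bound, {\cite[Theorem 1.1]{Tro}}]\label{thm:matrix}
Let $S$ be a sum of independent positive semidefinite $m\times m$ matrices, each of norm at most $\beta$. For $z\ge6\|\E S\|$, we have $\Prc{\|S\|\ge z}\le m\,2^{-z/\beta}$.
\end{theorem}

\begin{theorem}[Friedman, \cite{Fri}]\label{thm:friedman}
Fix $d\ge3$ and $\delta>0$. With probability tending to $1$ as the even integer $M$ grows, all adjacency eigenvalues of a uniformly random simple $d$-regular graph on $M$ vertices, except the largest, have absolute value at most $2\sqrt{d-1}+\delta$.
\end{theorem}

\begin{theorem}[Random signings, {\cite[Theorem 21]{ACKM}}]\label{thm:ackm}
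Let $X$ be a $d$-regular graph on $M$ vertices whose non-trivial eigenvalues have absolute value at most $\lambda$, where $\lambda\ge\sqrt d$ and $2\le d\le\sqrt{M/(3\ln M)}$. Let $\widetilde X$ be its adjacency matrix with independent uniform signs on the edges. With probability at least $1-\exp(-M/d^2)$,
\[
\|\widetilde X\|\le4\lambda+4\cdot10^{13}\max\big\{\sqrt{\lambda\log_2d},\,\sqrt d\big\}\,.
\]
\end{theorem}

In \cite{ACKM} this is stated for the new eigenvalues of a random $2$-lift of $X$, which are the eigenvalues of $\widetilde X$.

\section{Proof of Proposition \ref{prop:saer}}

In the first round of either protocol, each ball goes to an independent uniform neighbor. A server that receives exactly $cd=m$ balls accepts them all, and rejects every later request.

For each cloud of servers, fix $d$ of its servers and one adjacent cloud of clients. Consider the following first-round event. Each of these $m$ clients sends its $i$-th ball to the $i$-th fixed server, for all $i\le d$, and no other ball reaches a fixed server. The servers of a cloud have the same $\Delta$ neighbors, and $d/\Delta\le1/2$. So the event has probability at least
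\[
\Delta^{-md}(1-d/\Delta)^{d\Delta}\ge4^{-d^2}\Delta^{-md}\,.
\]
When it occurs, the $m$ clients and the $d$ servers form a connected component of the accepted requests from then on. The corresponding $m\times d$ submatrix of $A-dP$ has all entries equal to $1-d/\Delta$, so its norm is at least $d/2$.

The original graph has $n/m$ servers and degree $\Delta/m$. A greedy choice therefore gives at least $n/\Delta^2$ server clouds with pairwise disjoint neighborhoods. Their events are independent. The probability that none occurs is at most
\[
\exp\big(-4^{-d^2}n\,\Delta^{-md-2}\big)\le\exp\big(-4^{-d^2}n^{1/(md+3)}\big)\,.
\]

\section{Proof of Theorem \ref{thm:main}: Almost-Regular Graphs}\label{app:irregular}

Let $r=\lceil\rho\rceil\ge2$. Each server $u$ simulates $r$ virtual servers, each adjacent to all of $N(u)$. The virtual graph has at most $rn$ nodes on each side. A client $v$ has degree $r\Delta_v\ge\eta\ln^2(rn)$ in it, and the column sums of its matrix $P'$ are $\rho_u/r\le1$.

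Section~\ref{sec:main} thus applies with $rn$ in place of $n$. It gives an assignment $A'$ with load at most $d+1$ and $\|A'-dP'\|\le C\sqrt d$. Since $r$ is a constant, the bounds on time, work, message size and failure probability keep their form.

Merging the copies of each server gives load at most $r(d+1)$, and
\[
A-dP=(A'-dP')(I\otimes\mathbf1_r)\,,
\]
where $\mathbf1_r$ is the all-ones column vector of length $r$. Since $\|I\otimes\mathbf1_r\|=\sqrt r$, we conclude that $\|A-dP\|\le C\sqrt{rd}$.

\end{document}
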